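\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}_\Lambda}
\newcommand{\one}{\mathbf{1}}

\title{On the elicitability of the Lambda value at risk beyond a single crossing: scores, domains and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lambda value at risk ($\Lambda VaR$) is known to be elicitable on the distributions that cross the function $\Lambda$ only once. Burzoni, Peri and Ruffo asked whether another scoring function works on a larger class. We show that one does: an explicit score allows any number of crossings, provided that the area of the first excursion above $\Lambda$ is bounded away from zero. We then determine all extensions of the single-crossing class on which $\Lambda VaR$ is elicitable, and all their scoring functions, with no regularity assumption on the score. Unless $\Lambda$ is non-increasing, no such extension is maximal, and $\Lambda VaR$ is not elicitable on smooth positive densities. Finally, for non-decreasing $\Lambda$, the elicitation complexity of $\Lambda VaR$ with respect to mixture-continuous functionals is exactly the number of values taken by $\Lambda$, already on finite mixtures of normal distributions.
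\end{abstract}

\section{Introduction}

Competing forecasts of a risk measure can be ranked by their average score if the risk measure is \emph{elicitable}, that is, if its true value is the only minimizer of an expected score. Value at risk ($VaR$) has this property on all distributions with a unique quantile. Frittelli, Maggis and Peri (2014) replaced the fixed level of $VaR$ by a function $\Lambda$ and obtained
\[
\Lambda VaR(F):=-\inf\{x\in\R: F(x)>\Lambda(x)\}.
\]
If $\Lambda$ increases somewhere, $F$ can cross it several times. A scoring function must then distinguish the first crossing from the later ones.

The available positive results exclude this situation. Bellini and Bignozzi (2015) treated continuous decreasing $\Lambda$. Burzoni, Peri and Ruffo (2017, Theorem 8) proved elicitability for monotone right-continuous $\Lambda$ on the distributions with finite mean that cross $\Lambda$ once. They showed that their score can fail outside this class, and left open whether another score does better. The most general result we know is due to Bellini and Liebrich (2026, Theorem 6.7). It covers every measurable $\Lambda$, again under a single crossing. Bellini and Liebrich also characterize convexity of the level sets, which is necessary for elicitability.

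The first aim of this paper is to settle the question of Burzoni, Peri and Ruffo. Theorem \ref{area} removes the single-crossing condition and replaces it by a lower bound on the area of the first excursion of $F$ above $\Lambda$. Theorem \ref{char} gives a necessary and sufficient condition for elicitability on any extension of the single-crossing class, and lists all the scores. Theorem \ref{max} identifies the distributions that can occur in such an extension, and shows that a maximal extension exists only for non-increasing $\Lambda$.

The second aim is to see whether smoothness can replace conditions on the crossings, as it does for $VaR$. Theorem \ref{smooth} shows that it can if and only if $\Lambda$ is non-increasing. The negative part includes cases where the level sets are convex.

Lastly, we ask how many quantities have to be forecast jointly in order to recover $\Lambda VaR$. Theorem \ref{complexity} gives the exact number whenever $\Lambda$ is monotone or continuous, and a lower bound in the remaining cases.

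Section \ref{notation} fixes the notation. Sections \ref{eli}, \ref{noneli} and \ref{comp} treat the three problems in turn, and Section \ref{concl} concludes.

\section{Notations and definitions}\label{notation}

Let $\D$ be the set of distribution functions on $\R$. We identify them with the corresponding laws and write $\delta_x$ for the point mass at $x$. The following assumption is in force throughout. It includes every $\Lambda$ considered by Burzoni, Peri and Ruffo.

\begin{assumption}
The function $\Lambda:\R\to[\lambda^m,\lambda^M]$, with $0<\lambda^m\le\lambda^M<1$, is c\`adl\`ag (right-continuous with left limits).
\end{assumption}

We work with the real-valued functionals
\[
T(F):=-\Lambda VaR(F),\qquad T^-(F):=\inf\{x:F(x)\ge\Lambda(x)\}\le T(F).
\]

\begin{definition}[see Gneiting, 2011]
Let $\M\subseteq\D$ and $\Gamma:\M\to\R^d$. A \emph{scoring function} on $\M$ is a map $S:\R^d\times\R\to\R$ such that $S(x,\cdot)$ is $F$-integrable for all $x$ and all $F\in\M$. Put $\bar S(x,F):=\int S(x,y)\,dF(y)$. We call $S$ \emph{consistent} for $\Gamma$ if $\Gamma(F)$ minimizes $\bar S(\cdot,F)$ for every $F\in\M$, and \emph{strictly consistent} if it is always the only minimizer. If a strictly consistent $S$ exists, $\Gamma$ is \emph{elicitable} on $\M$. A class on which $T$ is elicitable is called a \emph{domain}.
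\end{definition}

Nothing is assumed about the dependence of $S$ on $x$. The single-crossing class is
\[
\M_\Lambda:=\{F\in\D: F<\Lambda\text{ on }(-\infty,T(F))\text{ and }F>\Lambda\text{ on }(T(F),\infty)\}.
\]
Let $\M^0_\Lambda$ be the set of its members that are supported on at most three points. Any extension of the class of Burzoni, Peri and Ruffo contains $\M^0_\Lambda$. We also need
\[
\U:=\{F\in\D:\text{ there is no }x<T(F)\text{ such that }F=\Lambda\text{ on }[x,T(F))\}.
\]
For constant $\Lambda$, this is the class of distributions with a unique quantile.

We shall integrate against non-decreasing functions $g$ that need not be continuous from either side. For a partition $a=x_0<\dots<x_n=b$ and a function $h$ equal to $h_i$ on $[x_i,x_{i+1})$, set
\[
\int_a^b h\,dg:=\sum_i h_i\,\big(g(x_{i+1})-g(x_i)\big).
\]
For every c\`adl\`ag $h$ and $\varepsilon>0$, there is a partition such that $h$ oscillates by at most $\varepsilon$ on each $[x_i,x_{i+1})$ (Billingsley, 1999, Section 12). Hence the integral extends to c\`adl\`ag integrands by uniform approximation. It is linear and monotone in $h$, and additive over intervals with the convention $\int_b^a=-\int_a^b$. If $g$ is absolutely continuous, it equals $\int_a^b hg'\,dt$. If $g$ is strictly increasing and $h\ge0$ is not identically zero on $[a,b)$, the integral is positive, by right-continuity of $h$.

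For non-decreasing $g:\R\to\R$ define
\begin{align}
S_g(x,y)&:=\int_0^x\big(\one_{(y\le t)}-\Lambda(t)\big)\,dg(t)=g(x\vee y)-g(0\vee y)-\int_0^x\Lambda\,dg,\label{Sg}\\
I_g(x,F)&:=\int_{T(F)}^x(F-\Lambda)\,dg,\nonumber\\
\M_{\Lambda,g}&:=\{F\in\D: I_g(x,F)>0\text{ for all }x\ne T(F)\}.\nonumber
\end{align}
Each $S_g(x,\cdot)$ is bounded and Borel, so no moment condition is needed.

\begin{lemma}\label{basic}
For non-decreasing $g$ and $F\in\D$ we have $\bar S_g(x,F)-\bar S_g(T(F),F)=I_g(x,F)$. If $g$ is strictly increasing, then
\begin{equation}\label{right}
\M_\Lambda\subseteq\M_{\Lambda,g}=\{F\in\U: I_g(x,F)>0\text{ for all }x>T(F)\}.
\end{equation}
\end{lemma}

\begin{proof}
For $x<x'$ and $\Delta:=g(x')-g(x)$ we have
\[
\Delta\,\one_{(y\le x)}\le g(x'\vee y)-g(x\vee y)\le\Delta\,\one_{(y<x')}.
\]
So the $F$-expectation of the middle term lies between $\Delta\cdot F(x)$ and $\Delta\cdot F(x'-)$. Summing over partitions of $[a,b]$ on whose cells $F$ has small oscillation gives
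\[
\int\big(g(b\vee y)-g(a\vee y)\big)\,dF(y)=\int_a^bF\,dg.
\]
This proves the first claim.

Let $g$ be strictly increasing and $x<T(F)$. Then $F\le\Lambda$ on $[x,T(F))$, so $I_g(x,F)\ge0$, with equality exactly when $F=\Lambda$ on this interval. This gives the equality in \eqref{right}. The inclusion follows because $F\in\M_\Lambda$ satisfies $F\ge\Lambda$ at $T(F)$ and $F>\Lambda$ to the right of it.
\end{proof}

\section{Elicitability}\label{eli}

For $g(x)=x$, the score \eqref{Sg} differs from that of Bellini and Bignozzi (2015) and Burzoni, Peri and Ruffo (2017) by a function of $y$. Alternative scores built from a strictly increasing function already appear in Bellini and Liebrich (2026, Remark 6.9). Our starting point is that the class on which $S_g$ works depends on $g$, and can be made much larger than $\M_\Lambda$.

Define the end and the area of the first excursion of $F$ above $\Lambda$ by
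\[
\tau(F):=\inf\{t\ge T(F):F(t)<\Lambda(t)\},\qquad A(F):=\int_{T(F)}^{\tau(F)}\big(F(t)-\Lambda(t)\big)\,dt .
\]
Here $\inf\emptyset=\infty$. If $\tau(F)=\infty$, as happens on $\M_\Lambda$, then $A(F)=\infty$, because $\lambda^M<1$.

\begin{theorem}\label{area}
Let $\eta>0$ and $k>\lambda^M/\eta$. Then $T$ is elicitable on the class
\[
\{F\in\U:A(F)\ge\eta\}\supseteq\M_\Lambda,
\]
with the scoring function
\begin{equation}\label{expo}
S(x,y)=\int_0^x\big(\one_{(y\le t)}-\Lambda(t)\big)e^{-kt}\,dt.
\end{equation}
\end{theorem}

\begin{proof}
We have $S=S_g$ with $g(t)=-e^{-kt}/k$. Fix $F$ in the class and write $\tau=\tau(F)$. By Lemma \ref{basic}, it is enough to show that $I_g(x,F)>0$ for $x>T(F)$. If $x\le\tau$, then $F-\Lambda$ is non-negative on $[T(F),x)$, and it is positive somewhere on this interval by the definition of $T$. Hence $I_g(x,F)>0$. If $x>\tau$, then
\[
I_g(x,F)\ge e^{-k\tau}A(F)-\lambda^M\int_\tau^\infty e^{-kt}\,dt\ge e^{-k\tau}\big(\eta-\lambda^M/k\big)>0.\qedhere
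\]
\end{proof}

\begin{example}
The counterexample of Burzoni, Peri and Ruffo (2017, Section 4) is $F=0.015\,\delta_{-100}+0.985\,\delta_4$, with $\Lambda(x)=\varepsilon+\min\{(x+101)^+,2\}/100$ and $0<\varepsilon<0.005$. Their score prefers the forecast $4$ to the true value $T(F)=-100$. Here $F\in\U$ and $A(F)=50(0.005-\varepsilon)^2$. For large $k$, the score \eqref{expo} is therefore strictly consistent on $\M_\Lambda\cup\{F\}$.
\end{example}

\begin{remark}
(i) Some authors require non-negative scores. The equivalent score $S_g(x,y)-S_g(y,y)$ is non-negative, and it is bounded if $g$ is bounded. The proof above uses the exponential form of $g$ only to the right of $T(F)$. Hence, for any $a\in\R$, the weight $g'(t)=e^{-k|t-a|}$ gives a bounded non-negative score that is strictly consistent on $\M_\Lambda\cup\{F\in\U:A(F)\ge\eta,\ T(F)\ge a\}$.

(ii) For the score \eqref{expo}, the first identity of Lemma \ref{basic} holds for every measurable $\Lambda:\R\to[0,1]$ and finite $T(F)$, by Fubini's theorem. With $k>1/\eta$, the same estimate covers all $F$ for which $F<\Lambda$ on $(-\infty,T(F))$ and $F>\Lambda$ on an interval $(T(F),\tau)$ that is unbounded or has area at least $\eta$. So the single-crossing condition can be relaxed in the generality of Bellini and Liebrich as well.
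\end{remark}

We now show that there are no other scores. For constant $\Lambda$, the consistent scores were characterized by Thomson (1979); see also Grant and Gneiting (2013), and Ehm et al.\ (2016) for the integral form. The idea of recovering a score by integrating an identification function is due to Osband (1985) and was developed by Steinwart et al.\ (2014). The latter work with continuous functionals on convex classes. Since $\M_\Lambda$ is in general not convex, we give a direct argument with three-point distributions.

\begin{theorem}\label{char}
Let $\M^0_\Lambda\subseteq\M\subseteq\D$. A scoring function $S$ on $\M$ is strictly consistent for $T$ if and only if
\begin{equation}\label{rep}
S(x,y)=S_g(x,y)+S(0,y)\qquad\text{for all }x,y\in\R,
\end{equation}
where $g$ is strictly increasing and $\M\subseteq\M_{\Lambda,g}$. The function $g$ is unique up to an additive constant. In particular, $\M$ is a domain if and only if $\M\subseteq\M_{\Lambda,g}$ for some strictly increasing $g$.
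\end{theorem}

The proof rests on an estimate for a single increment of $S$. Put $c:=\frac12\min\{\lambda^m,1-\lambda^M\}$ and $C:=1+1/c$.

\begin{lemma}\label{incr}
Let $S$ be consistent for $T$ on $\M^0_\Lambda$, and let $x<x'$. Put $D(y):=S(x',y)-S(x,y)$ and $w:=D(x)-D(x')$, and let $\omega$ be the oscillation of $\Lambda$ on $[x,x')$. Then $w\ge0$ and
\[
\big|D(y)-w\big(\one_{(y\le x)}-\Lambda(x)\big)\big|\le C\omega w\qquad\text{for all }y\notin(x,x').
\]
\end{lemma}

\begin{proof}
Consistency at $\delta_x$ and $\delta_{x'}$ gives $D(x)\ge0\ge D(x')$, so $w\ge0$. Let $\lambda_-$ and $\lambda_+$ be the infimum and the supremum of $\Lambda$ on $[x,x')$. Put $y^*:=x$ if $y\le x$, and $y^*:=x'$ if $y\ge x'$. For $p\in[c,1-c]$ and $e\in\{0,c\}$, consider the probability distribution
\[
F:=p\,\delta_x+(1-p)\,\delta_{x'}+e\,(\delta_y-\delta_{y^*}).
\]
Its distribution function is at most $c<\lambda^m$ on $(-\infty,x)$, equals $p$ on $[x,x')$, and is at least $1-c>\lambda^M$ on $[x',\infty)$. Hence $F\in\M^0_\Lambda$ with $T(F)=x$ if $p>\lambda_+$, and $F\in\M^0_\Lambda$ with $T(F)=x'$ if $p<\lambda_-$. By consistency,
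\[
\int D\,dF=D(x')+pw+e\big(D(y)-D(y^*)\big)
\]
is non-negative in the first case and non-positive in the second. Letting $p\downarrow\lambda_+$ and $p\uparrow\lambda_-$, we find
\[
-\lambda_+w\le D(x')+e\big(D(y)-D(y^*)\big)\le-\lambda_-w .
\]
The case $e=0$ gives $|D(x')+\Lambda(x)w|\le\omega w$. Comparing it with the case $e=c$ gives $|D(y)-D(y^*)|\le\omega w/c$. Since $D(y^*)=D(x')+w\one_{(y\le x)}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Sufficiency follows from Lemma \ref{basic}. For necessity, fix $u<v$ and define $g(x):=S(x,u)-S(x,v)$ on $[u,v]$. Let $0<\varepsilon\le1/(4C)$, and take $u\le x<x'\le v$ such that $\Lambda$ oscillates by at most $\varepsilon$ on $[x,x')$. In the notation of Lemma \ref{incr},
\[
\Delta:=g(x')-g(x)=D(u)-D(v).
\]
The lemma, applied with $y=u$ and $y=v$, gives $|\Delta-w|\le2C\varepsilon w$. Hence $0\le w\le2\Delta$, and for $y\notin(x,x')$,
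\begin{equation}\label{cell}
\big|S(x',y)-S(x,y)-\big(\one_{(y\le x)}-\Lambda(x)\big)\Delta\big|\le3C\varepsilon w\le6C\varepsilon\Delta.
\end{equation}

Let $u\le a<b\le v$ and $y\in\R$. Partition $[a,b)$ into cells $[x_i,x_{i+1})$ on which $\Lambda$ oscillates by at most $\varepsilon$, with $y$ interior to none of them. Since $\Delta\ge0$ on each cell, $g(a)\le g(b)$. Thus $g$ is non-decreasing on $[u,v]$. The function $t\mapsto\one_{(y\le t)}$ is constant on each cell, so summing \eqref{cell} gives
\[
\Big|S(b,y)-S(a,y)-\int_a^b\big(\one_{(y\le t)}-\Lambda(t)\big)\,dg(t)\Big|\le(6C+1)\,\varepsilon\,\big(g(b)-g(a)\big).
\]
As $\varepsilon$ is arbitrary, the left side is zero. Subtracting the resulting identities for $y=a$ and $y=b$ yields
\begin{equation}\label{ginc}
g(b)-g(a)=\big[S(b,a)-S(a,a)\big]+\big[S(a,b)-S(b,b)\big].
\end{equation}

The right side of \eqref{ginc} does not depend on $u$ and $v$. So the functions obtained on the intervals $[-n,n]$, normalized to vanish at $0$, are restrictions of one function $g$ on $\R$, and \eqref{rep} holds. Any $g$ satisfying \eqref{rep} satisfies \eqref{ginc}, which gives uniqueness. Both brackets in \eqref{ginc} are positive by strict consistency at $\delta_a$ and $\delta_b$, so $g$ is strictly increasing. Finally, $\M\subseteq\M_{\Lambda,g}$ by Lemma \ref{basic}.
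\end{proof}

We can now say how far the single-crossing class can be extended. Note that if $\Lambda$ is not non-increasing, then $\Lambda(a)<\Lambda(b)$ for some $a<b$. By right-continuity there is then $b'>b$ with
\begin{equation}\label{rise}
m:=\inf_{[a,b)}\Lambda\ <\ m':=\inf_{[b,b']}\Lambda .
\end{equation}

\begin{theorem}\label{max}
\begin{itemize}
\item[(a)] The union of all domains containing $\M^0_\Lambda$ is $\U$.
\item[(b)] If $\M\supseteq\M^0_\Lambda$ is a domain, $F\in\U$ and $A(F)>0$, then $\M\cup\{F\}$ is a domain.
\item[(c)] If $\Lambda$ is non-increasing, then $\U$ is the largest domain containing $\M^0_\Lambda$. Otherwise no domain containing $\M^0_\Lambda$ is maximal under inclusion, and $\{F\in\U:A(F)>0\}$ is not a domain.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Every such domain lies in $\U$, by Theorem \ref{char} and \eqref{right}. Conversely, let $F\in\U$. Put $t_0:=T(F)$, $h:=F-\Lambda$ and $P(x):=\int_{t_0}^xh^+(t)\,dt$. Then $P$ is positive and non-decreasing on $(t_0,\infty)$. Define
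\[
\varphi(t):=\begin{cases}\frac12P(t)e^{-(t-t_0)}&\text{if }t>t_0\text{ and }h(t)<0,\\ 1&\text{otherwise,}\end{cases}
\qquad g(x):=\int_0^x\varphi(t)\,dt.
\]
The function $g$ is strictly increasing. Since $|h|\le1$, for $x>t_0$ we have
\[
I_g(x,F)\ge P(x)-\tfrac12P(x)\int_{t_0}^xe^{-(t-t_0)}\,dt>0.
\]
Thus the domain $\M_{\Lambda,g}$ contains $\M_\Lambda\cup\{F\}$.

(b) Choose a strictly increasing $g$ with $\M\subseteq\M_{\Lambda,g}$, and a point $z\in(T(F),\tau(F))$. For $\theta\in(0,1)$, the function $g_\theta(x):=\theta g(x)+(1-\theta)g(x\wedge z)$ is strictly increasing. For $G\in\D$ and $x>T(G)$,
\[
I_{g_\theta}(x,G)=\theta I_g(x,G)+(1-\theta)\,\one_{(z>T(G))}\,I_g(x\wedge z,G).
\]
By \eqref{right}, this shows $\M_{\Lambda,g}\subseteq\M_{\Lambda,g_\theta}$. Now take $G=F$. The function $I_g(\cdot,F)$ is positive on $(T(F),z]$. It is bounded below on $[z,\infty)$, because $F>\Lambda$ on a right half-line. Hence $F\in\M_{\Lambda,g_\theta}$ for small $\theta$.

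(c) If $\Lambda$ is non-increasing, then $F-\Lambda$ is non-decreasing and $A(F)=\infty$ for every $F$. So $\U$ is a domain by Theorem \ref{area}, and it is the largest by (a).

Otherwise, take $a,b,b'$ as in \eqref{rise}. Given a strictly increasing $g$, choose $\alpha\in(m,m')$ so close to $m$ that
\[
(\alpha-m)\big(g(b)-g(a)\big)<(m'-\alpha)\big(g(b')-g(b)\big).
\]
Pick $s\in[a,b)$ with $\Lambda(s)<\alpha$, and let $F:=\alpha\delta_s+(1-\alpha)\delta_{b'}$. Then $T(F)=s$, $F\in\U$ and $A(F)>0$. However,
\[
I_g(b',F)=\int_s^b(\alpha-\Lambda)\,dg+\int_b^{b'}(\alpha-\Lambda)\,dg<0,
\]
so $F\notin\M_{\Lambda,g}$. By Theorem \ref{char}, every domain containing $\M^0_\Lambda$ therefore omits some $F\in\U$ with $A(F)>0$. By (b), this $F$ can be added to it.
\end{proof}

Part (c) shows that the uniform bound $\eta$ in Theorem \ref{area} cannot be dropped, whatever score is used.

For continuous $\Lambda$, Burzoni, Peri and Ruffo observed that $T$ is weakly continuous on their class. The next result shows that this holds on every domain extending it. For compact classes with separated first and second crossings, it gives a criterion that does not involve $g$.

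\begin{proposition}\label{cont}
Let $\Lambda$ be continuous.
\begin{itemize}
\item[(a)] The restriction of $T$ to any domain containing $\M^0_\Lambda$ is weakly continuous.
\item[(b)] Let $\mathcal K\subseteq\U$ be weakly compact, with $\inf_{\mathcal K}(\tau-T)>0$. Then $\M_\Lambda\cup\mathcal K$ is a domain if and only if the restriction of $T$ to $\mathcal K$ is weakly continuous.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $g$ be strictly increasing, and let $F_n\to F$ weakly within $\M_{\Lambda,g}$. Convergence in the L\'evy metric provides positive $\varepsilon_n\to0$ such that
\[
F(z-\varepsilon_n)-\varepsilon_n\le F_n(z)\le F(z+\varepsilon_n)+\varepsilon_n\qquad\text{for all }z.
\]
If $F(t)>\Lambda(t)$, then $F_n(t+\varepsilon_n)>\Lambda(t+\varepsilon_n)$ for large $n$. Hence $\limsup T(F_n)\le T(F)$.

Suppose that $T(F_n)\le s<T(F)$ along a subsequence. Since $F\in\U$, there are $s\le t<b$ and $\gamma>0$ such that $b+\gamma<T(F)$ and $F-\Lambda\le-\gamma$ on $[t,b+\gamma]$. Choose $a<s$ with $F(a+1)<\lambda^m/2$, so that $T(F_n)\ge a$ for large $n$. By local uniform continuity of $\Lambda$, there are positive $\rho_n\to0$ with
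\[
(F_n-\Lambda)(z)\le(F-\Lambda)(z+\varepsilon_n)+\rho_n\qquad\text{for }z\in[a,b].
\]
For large $n$, the first term on the right is at most $0$ on $[a,b]$ and at most $-\gamma$ on $[t,b]$. Far along the subsequence we obtain
\[
I_g(b,F_n)\le\rho_n\big(g(b)-g(a)\big)-\gamma\big(g(b)-g(t)\big)<0.
\]
This contradicts $F_n\in\M_{\Lambda,g}$. The claim follows from Theorem \ref{char}.

(b) Necessity follows from (a). Conversely, let $T$ be continuous on $\mathcal K$, and fix $0<\zeta<\inf_{\mathcal K}(\tau-T)$. The map
\[
F\mapsto\int_{T(F)}^{T(F)+\zeta}\big(F(t)-\Lambda(t)\big)\,dt
\]
is positive on $\mathcal K$ and is at most $A(F)$. It is continuous on $\mathcal K$ by dominated convergence. By compactness, $\inf_{\mathcal K}A>0$, and Theorem \ref{area} applies.
\end{proof}

\section{Non-elicitability on smooth distributions}\label{noneli}

The negative results above use atoms. One might still hope for elicitability on regular distributions. Indeed, if $\Lambda$ is a non-decreasing step function with finitely many jumps, then $T$ has convex level sets on increasing distribution functions (Burzoni, Peri and Ruffo, 2017, Section 4). As with the mode (Heinrich, 2014), this turns out not to be enough.

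Let $\mathcal S_\Lambda$ be the class of distributions that have a strictly positive $C^\infty$ density, finite moments of every order, and $T^-(F)=T(F)$. The last condition ensures that the result does not depend on the choice between the left and the right $\Lambda$-quantile. The proof uses the concavity of the minimal expected score, a classical tool (Savage, 1971).

\begin{theorem}\label{smooth}
$T$ is elicitable on $\mathcal S_\Lambda$ if and only if $\Lambda$ is non-increasing.
\end{theorem}

\begin{proof}
Since $\mathcal S_\Lambda\subseteq\U$, sufficiency follows from Theorem \ref{max}(c). Suppose now that \eqref{rise} holds and that $S$ is strictly consistent on $\mathcal S_\Lambda$.

\emph{Step 1: a two-parameter family.} Choose $\ell\in(m,m')$, a point $a_1\in(a,b)$ with $\Lambda(a_1)<\ell$, a point $b_1\in(b,b')$, and
\[
0<\varepsilon<\min\{\lambda^m,\ 1-\lambda^M,\ m'-\ell\}.
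\]
Put $r:=1-\varepsilon-\ell>0$. Let $\Phi$ be the standard normal distribution function. Let $P_1,\dots,P_4$ be distribution functions with $C^\infty$ densities supported in $(a,a_1)$, $(b,b_1)$, $(b_1,b')$ and $(b',b'+1)$, respectively. For $(\alpha,\beta)\in Q:=(0,\ell)\times(0,r)$ set
\[
F_{\alpha,\beta}:=\varepsilon\Phi+\alpha P_1+(\ell-\alpha)P_2+\beta P_3+(r-\beta)P_4 .
\]
These distributions have positive $C^\infty$ densities and all moments. On $(-\infty,b]$ we have $F_{\alpha,\beta}=\varepsilon\Phi+\alpha P_1$. On $[b,b_1]$ we have $F_{\alpha,\beta}<\varepsilon+\ell<\Lambda$. On $[b_1,\infty)$ the function $F_{\alpha,\beta}$ does not depend on $\alpha$. Define
\[
\alpha_0:=\inf\{\alpha\ge0:\varepsilon\Phi(t)+\alpha P_1(t)\ge\Lambda(t)\text{ for some }t<b\}.
\]
Then $0<\lambda^m-\varepsilon\le\alpha_0\le\Lambda(a_1)<\ell$.

\emph{Step 2: the region $\alpha>\alpha_0$.} If $\varepsilon\Phi(t)+\alpha P_1(t)\ge\Lambda(t)$, then $P_1(t)>0$, so the inequality becomes strict when $\alpha$ increases. Hence, for $\alpha>\alpha_0$, the numbers $t_\alpha^-:=T^-(F_{\alpha,\beta})$ and $t_\alpha:=T(F_{\alpha,\beta})$ are less than $b$ and do not depend on $\beta$. Moreover, $t_{\alpha'}\le t^-_\alpha$ for $\alpha'>\alpha$. The intervals $(t^-_\alpha,t_\alpha)$ are thus disjoint. So $t_\alpha^-=t_\alpha$ for all $\alpha\in(\alpha_0,\ell)$ outside a countable set $N_1$.

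\emph{Step 3: the region $\alpha<\alpha_0$.} Here $F_{\alpha,\beta}<\Lambda$ on $(-\infty,b_1]$. So $x_\beta^-:=T^-(F_{\alpha,\beta})$ and $x_\beta:=T(F_{\alpha,\beta})$ do not depend on $\alpha$.

We claim that $F_{\alpha,\beta}(t)\ge\Lambda(t)$ implies $F_{\alpha,\beta'}(t)>\Lambda(t)$ for $\beta'>\beta$. This is clear if $P_3(t)>P_4(t)$. Otherwise $P_3(t)=P_4(t)\in\{0,1\}$. The value $0$ is impossible, since it gives $b_1<t<b'$ and $F_{\alpha,\beta}(t)<\varepsilon+\ell<\Lambda(t)$. The value $1$ gives $F_{\alpha,\beta'}(t)>1-\varepsilon>\Lambda(t)$. This proves the claim. As in Step 2, it follows that $x_\beta^-=x_\beta$ outside a countable set $N_2$.

If $\varepsilon+\ell+\beta<m'$, then $x_\beta>b'$. If $\ell+\beta>\lambda^M$, then $x_\beta\le b'$. Each condition holds on a non-empty open subinterval of $(0,r)$. We may therefore fix $\beta_1,\beta_2\in(0,r)\setminus N_2$ such that $z_1:=x_{\beta_1}$ and $z_2:=x_{\beta_2}$ are different.

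\emph{Step 4: the contradiction.} By Steps 2 and 3, $F_{\alpha,\beta}\in\mathcal S_\Lambda$ on a dense subset of $Q$. In particular, every $S(x,\cdot)$ is integrable under $\Phi,P_1,\dots,P_4$. So $L_x(\alpha,\beta):=\bar S(x,F_{\alpha,\beta})$ is finite and affine on $Q$. The function $H:=\inf_xL_x$ is concave and is finite on a dense subset of $Q$. Hence it is finite and continuous on $Q$.

For $\alpha\in(\alpha_0,\ell)\setminus N_1$, the function $H(\alpha,\cdot)=L_{t_\alpha}(\alpha,\cdot)$ is affine. By continuity, so is $H(\alpha_0,\cdot)$. For $j=1,2$, we have $L_{z_j}(\alpha,\beta_j)=H(\alpha,\beta_j)$ for all $\alpha<\alpha_0$, and hence also for $\alpha=\alpha_0$. Thus $L_{z_j}(\alpha_0,\cdot)-H(\alpha_0,\cdot)$ is a non-negative affine function on $(0,r)$ with an interior zero. It must vanish identically.

It follows that $L_{z_1}-L_{z_2}$ vanishes on the line $\alpha=\alpha_0$. Being affine, it is a constant multiple of $\alpha-\alpha_0$, and so does not depend on $\beta$. But for $\alpha<\alpha_0$, strict consistency makes it negative at $\beta_1$ and positive at $\beta_2$. This is a contradiction.
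\end{proof}

\section{Elicitation complexity}\label{comp}

A functional that is not elicitable may still be a function of an elicitable vector, as the variance is a function of the first two moments. The least dimension of such a vector was studied by Lambert, Pennock and Shoham (2008) and by Frongillo and Kash (2021). Some regularity of the vector is needed, since otherwise a whole distribution could be encoded in one real number. We require only continuity along finite mixtures.

\begin{definition}
Let $\M\subseteq\D$ be convex. A map $\Gamma:\M\to\R^d$ is \emph{mixture-continuous} if, for any finitely many $G_0,\dots,G_n\in\M$, the map $p\mapsto\Gamma(\sum_ip_iG_i)$ is continuous on the probability simplex. The \emph{elicitation complexity} $\operatorname{elic}_\M(T)$ is the least $d\ge1$ such that $T=\psi\circ\Gamma$ on $\M$, for some elicitable mixture-continuous $\Gamma:\M\to\R^d$ and an arbitrary map $\psi$. It is $\infty$ if there is no such $d$.
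\end{definition}

Write $\#E\in\mathbb N\cup\{\infty\}$ for the number of elements of a set $E$, and define
\[
\kappa(\Lambda):=\sup_{b\in\R}\ \#\Big\{\inf_{[t,b)}\Lambda:\ t<b\Big\}.
\]

\begin{theorem}\label{complexity}
Let $\M$ be convex and weakly dense in $\D$. Then $\operatorname{elic}_\M(T)\ge\kappa(\Lambda)$. If, in addition, every $F\in\M$ is strictly increasing, then
\[
\operatorname{elic}_\M(T)=\begin{cases}
1&\text{if $\Lambda$ is non-increasing,}\\
\#\Lambda(\R)&\text{if $\Lambda$ is non-decreasing,}\\
\infty&\text{if $\Lambda$ is continuous and not non-increasing.}
\end{cases}
\]
\end{theorem}

The finite mixtures of normal distributions satisfy all these assumptions, as do the distributions with positive smooth densities.

For the lower bound we look for a distribution through which no sufficiently long centred segment of a level set can pass. Bounds of this geometric type are known for identifiable functionals (Frongillo and Kash, 2021; Dearborn and Frongillo, 2020) and for convex losses (Ramaswamy and Agarwal, 2016). We obtain the segment from the Borsuk--Ulam theorem: every continuous map from the unit sphere of $\R^n$ to $\R^{n-1}$ takes the same value at some pair of antipodal points (Matou\v{s}ek, 2003).

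\begin{lemma}\label{BU}
Let $\M$ be convex and weakly dense in $\D$, and let $d<\kappa(\Lambda)$. If $\Gamma:\M\to\R^d$ is mixture-continuous and has convex level sets, then there are $G,G'\in\M$ with $\Gamma(G)=\Gamma(G')$ and $T(G')<T^-(G)$.
\end{lemma}

\begin{proof}
Put $n:=d+1$. There are points $t_1<\dots<t_n<t_{n+1}=b$ such that the numbers $m_i:=\inf_{[t_i,b)}\Lambda$ satisfy $m_1<\dots<m_n$. Set $m_0:=0$, $m_{n+1}:=1$ and $r:=\frac15\min_{0\le i\le n}(m_{i+1}-m_i)$. Choose an $n$-simplex $\Sigma$ and $\rho>0$ with
\[
[-\rho,\rho]^n\subseteq\Sigma\subseteq[-r,r]^n,
\]
and put $\zeta:=\min\{\rho/5,\lambda^m/2\}$. For $1\le i\le n$ there is $s_i\in(t_i,t_{i+1})$ with $\Lambda(s_i)<m_i+\zeta$. This follows from the definition of $m_i$, the inequality $m_i+\zeta<m_{i+1}$, and right-continuity.

For $u\in\Sigma$, let $F_u$ be the continuous function that equals $0$ on $(-\infty,t_1]$, equals $m_i-2\zeta+u_i$ on $[s_i,t_{i+1}]$ for $1\le i\le n$, equals $1$ on $[b+1,\infty)$, and is linear on the remaining intervals. By the choice of $r$, it is a distribution function. The map $u\mapsto F_u$ is affine, and $F_0\le\Lambda-2\zeta$ on $(-\infty,b)$.

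Weak convergence to a continuous distribution function is uniform (P\'olya's theorem). So for each vertex $u$ of $\Sigma$ we can choose $G_u\in\M$ with $\sup|G_u-F_u|\le\zeta$. Extend $u\mapsto G_u$ affinely to $\Sigma$. Then $G_u\in\M$ and $\sup|G_u-F_u|\le\zeta$ for all $u\in\Sigma$, and $u\mapsto\Gamma(G_u)$ is continuous.

Radial projection is an odd homeomorphism from the sphere onto the boundary of $[-\rho,\rho]^n$. The Borsuk--Ulam theorem therefore gives $v$ with $\max_i|v_i|=\rho$ and $\Gamma(G_v)=\Gamma(G_{-v})$. Since $G_0=\frac12(G_v+G_{-v})$, convexity of the level sets shows that $\Gamma(G_0)$ has the same value. Replacing $v$ by $-v$ if necessary, assume that $v_i=\rho$ for some $i$. Then
\[
G_v(s_i)\ge m_i-3\zeta+\rho\ge m_i+2\zeta>\Lambda(s_i),
\]
so $T(G_v)\le s_i<b$. On the other hand, $G_0\le\Lambda-\zeta$ on $(-\infty,b)$, so $T^-(G_0)\ge b$. Take $G=G_0$ and $G'=G_v$.
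\end{proof}

\begin{proof}[Proof of Theorem \ref{complexity}]
An elicitable functional has convex level sets, because a common minimizer of two expected scores also minimizes their mixtures (Osband, 1985). The lower bound thus follows from Lemma \ref{BU}.

Let $\Lambda$ be non-increasing. For strictly increasing $F$, the function $F-\Lambda$ is strictly increasing, so $\M\subseteq\M_\Lambda$ and $T$ is elicitable on $\M$. For $\varepsilon>0$, the function $F-\Lambda$ is negative at $T(F)-\varepsilon$ and positive at $T(F)+\varepsilon$. These signs persist under small changes of the mixture weights. Hence $T$ is mixture-continuous, and its complexity is $1$.

Let $\Lambda$ be non-decreasing. Then $\inf_{[t,b)}\Lambda=\Lambda(t)$, so $\kappa(\Lambda)=\#\Lambda(\R)$. If this number is a finite $n$, then $\Lambda=\lambda_i$ on $[t_{i-1},t_i)\cap\R$, where $-\infty=t_0<\dots<t_n=\infty$. Put $q_i(F):=\inf\{x:F(x)>\lambda_i\}$. By the previous paragraph, applied to constant functions, each $q_i$ is elicitable and mixture-continuous. Adding the scores shows that the same holds for $(q_1,\dots,q_n)$. The set $\{F>\lambda_i\}$ meets $[t_{i-1},t_i)$ exactly when $q_i<t_i$, and the infimum of the intersection is then $q_i\vee t_{i-1}$. Therefore
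\[
T=\min\{q_i\vee t_{i-1}:\ 1\le i\le n,\ q_i<t_i\},
\]
and the complexity is at most $n$.

Finally, let $\Lambda$ be continuous, with $\Lambda(a)<\Lambda(b)$ for some $a<b$. The map $t\mapsto\inf_{[t,b)}\Lambda$ is continuous on $[a,b)$. It is at most $\Lambda(a)$ at $a$, and tends to $\Lambda(b)$ as $t\uparrow b$. It takes infinitely many values, so $\kappa(\Lambda)=\infty$.
\end{proof}

\begin{remark}
Suppose that $\Lambda$ is strictly increasing on $[a,b]$. For any $d$, the points $t_i$ and $s_i$, $1\le i\le n$, in the proof of Lemma \ref{BU} can all be taken arbitrarily close to $a$. Then $T(G)-T(G')$ is at least $b-a$, up to an arbitrarily small error. Hence no function of a finite-dimensional elicitable mixture-continuous vector approximates $T$ on $\M$ with uniform error less than $(b-a)/2$.
\end{remark}

\section{Conclusions}\label{concl}

A single crossing is not needed for the elicitability of $\Lambda VaR$. The score \eqref{expo} works on $\U$ as soon as the first excursion above $\Lambda$ has area at least $\eta$, whatever happens afterwards. The domains extending the single-crossing class are exactly the extensions contained in some $\M_{\Lambda,g}$ with $g$ strictly increasing.

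The shape of $\Lambda$ decides how far one can go. For non-increasing $\Lambda$ there is a largest such domain, as for $VaR$. In every other case each of these domains can be enlarged, and no score works on all smooth distributions. On classes such as the normal mixtures, a non-decreasing $\Lambda$ with $n$ values requires exactly $n$ jointly elicitable mixture-continuous forecasts, and $n$ ordinary quantiles suffice. For a continuous $\Lambda$ that increases somewhere, no finite number is enough. When $\Lambda$ is neither monotone nor continuous, we have proved only the lower bound $\kappa(\Lambda)$.

\end{document}
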